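# Surrogate Optimization for Monotone Symmetric Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

The surrogate ratio measures the loss incurred by maximizing one objective in place of another. Kawase and Makino proved that its worst-case value over $\mu$-extendible systems is $\mu^{|1/p-1/q|}$ when the objectives are the $p$-norm and the $q$-norm of the selected weights.

We determine the worst-case value for every pair of monotone symmetric objectives that vanish only at zero, for both exact and approximate maximizers. The answer is an explicit supremum over pairs of number sequences, and one family of $\mu$-extendible systems is extremal for all objectives at once. When the surrogate is the total weight, we obtain a dual linear programming formula for separable objectives and a simple formula for Schur-convex and Schur-concave objectives. After a change of weights, the latter contains the bound $\mu^{|1/p-1/q|}$. We also compute the ratio between the weak $p$-norm and the $q$-norm for $0<p,q<\infty$; for $p=q$ it is $((2+o(1))\ln\mu)^{1/q}$. Finally, we prove the analogue of the general formula for $\mu$-systems.

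**Keywords and phrases** surrogate ratio, extendible system, symmetric objective, majorization

## 1 Introduction

The objective that we hand to an optimization algorithm often differs from the one by which its output is judged. Kawase and Makino [10] introduced the *surrogate ratio* to quantify the resulting loss, and they determined it when both objectives are $p$-norms. Many objectives of interest lie outside this family, as the following examples show.

**Nonlinear utilities:** An item of weight $t$ may be worth $h(t)$, where $h$ grows quickly at first and then saturates. If $h$ is unknown, it is natural to maximize the total weight instead. Here $h$ is neither convex nor concave.

**Rank-dependent objectives:** The contribution of an item may depend on its rank among the selected items. Examples are ordered weighted sums and the weak $p$-norm $\max_k k^{1/p}z_k$, where $z_k$ is the $k$th largest selected weight.

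All these objectives are symmetric and monotone in the selected weights. We show that these two properties are enough to identify the worst instances.

### Our model

An *independence system* $(E,\mathcal F)$ consists of a finite set $E$ and a non-empty family $\mathcal F\subseteq 2^E$ that is closed under taking subsets. For an integer $\mu\ge1$, it is *$\mu$-extendible* [13] if, for all $X,Y\in\mathcal F$ and $e\in Y\setminus X$, some $Z\subseteq X\setminus Y$ with $|Z|\le\mu$ satisfies $(X\cup\{e\})\setminus Z\in\mathcal F$. Every intersection of $\mu$ matroids, or *$\mu$-intersection*, is $\mu$-extendible [13]. For a real $\mu\ge1$, it is a *$\mu$-system* if, within each subset of $E$, the sizes of any two maximal independent sets differ by a factor of at most $\mu$.

A *profile* is a non-increasing sequence $z=(z_1,z_2,\dots)$ of non-negative reals with finitely many non-zero entries. We say that $z'$ *dominates* $z$, and write $z\le z'$, if $z_i\le z'_i$ for all $i$. Given weights $w:E\to\mathbb R_+$, the profile $w[S]$ of a set $S$ lists its weights in non-increasing order, followed by zeros.

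An *objective* is a function $f$ from profiles to $\mathbb R_+$ such that $z\le z'$ implies $f(z)\le f(z')$, and $f(z)=0$ exactly when $z=0$. No convexity, continuity or homogeneity is assumed. We abbreviate $f(w[S])$ to $f(S)$.

Let $f$ be the true objective, let $g$ be the surrogate, and let $\alpha\ge1$. Write $\mathcal F_\alpha=\{X\in\mathcal F:\alpha g(X)\ge\max_{S\in\mathcal F}g(S)\}$. Following [10], the *worst* and *best $\alpha$-approximation surrogate ratios* are

$$
\rho_\alpha(E,\mathcal F,w;f,g)=\frac{\max_{S\in\mathcal F}f(S)}{\min_{X\in\mathcal F_\alpha}f(X)},\qquad
\eta_\alpha(E,\mathcal F,w;f,g)=\frac{\max_{S\in\mathcal F}f(S)}{\max_{X\in\mathcal F_\alpha}f(X)},
$$

where $0/0=1$. We call $\rho_1$ the *worst surrogate ratio*.

### Our results

The main theorem of [10] (Theorem 6 there) takes $f$ to be the $p$-norm and $g$ the $q$-norm, with $0<p\le\infty$ and $0<q<\infty$. It states that the maximum of $\rho_1$ is $\mu^{|1/p-1/q|}$, both over $\mu$-extendible systems and over $\mu$-intersections.

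We determine the suprema of $\rho_\alpha$ and $\eta_\alpha$ over $\mu$-extendible systems for all objectives $f,g$ and all $\alpha\ge1$ (Theorem 2). The answer is phrased in terms of *merges* of two profiles. A merge repeatedly takes the first remaining entry of one profile and discards the first $\mu$ remaining entries of the other. In every $\mu$-extendible system, each merge of two feasible profiles is dominated by a feasible profile. Our main construction is a $\mu$-extendible system in which nothing better than a merge is feasible. It does not depend on $f$, $g$ or $\alpha$.

As a consequence, we characterize the pairs of profiles that can belong to a maximum-weight independent set and another independent set (Corollary 6). We also give a complete system of separable inequalities for such pairs (Lemma 8). Table 1 lists the ratios that follow. Theorem 14 is the counterpart of Theorem 2 for $\mu$-systems.

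**Table 1** Suprema of the worst surrogate ratio over $\mu$-extendible systems. The profile $\sigma(z)$ is obtained by splitting each entry of $z$ into $\mu$ equal parts.

| objective $f$ | surrogate $g$ | ratio |
|---|---|---|
| $p$-norm | $q$-norm, $q<\infty$ | $\mu^{\lvert 1/p-1/q\rvert}$ [10] |
| any | any | formula (2) [Thm. 2] |
| $\sum_i h(z_i)$ | total weight | formula (4) [Thm. 7] |
| Schur-convex | total weight | $\sup_z f(z)/f(\sigma(z))$ [Thm. 10] |
| Schur-concave | total weight | $\sup_z f(\sigma(z))/f(z)$ [Thm. 10] |
| weak $p$-norm, $p<\infty$ | $q$-norm, $q<\infty$ | a one-variable infimum [Thm. 11] |

For $\mu$-intersections, all these values are upper bounds, and those of Theorem 10 are tight. We do not determine the ratio of $\mu$-intersections for general objectives. Remark 13 shows that our characterization of profiles does not carry over to them.

### Related work

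The closest work is [10], from which we take the ratios and the star-shaped example used in Theorem 10. Its upper bound is proved by perturbing the weights of a minimal counterexample.

Another pair of objectives has been studied under the name of robustness. Hassin and Rubinstein [8] showed that, for $q\ge1$, a matching of maximum $q$-norm approximates the sum of the $k$ largest weights within a factor $\max\{2^{1/q},2^{1-1/q}\}$ for every $k$. Fujita, Kobayashi and Makino [5] treated matroid intersection. Kakimura and Makino [9] obtained the factor $\max\{\mu^{1/q},\mu^{1-1/q}\}$ for $\mu$-extendible systems. Matuschke, Skutella and Soto [12] studied randomized solutions, and Bérczi et al. [2] analyzed lexicographic maximization as a surrogate for the total weight. Each of these results concerns particular objectives. Majorization is a standard tool for handling many symmetric objectives together; see Goel and Meyerson [7] and the book [11].

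In a matroid, one feasible profile dominates all others by a theorem of Gale [6]. Lemma 5 is a two-set version of this fact for general $\mu$. Its proof uses the repeated insertion familiar from Mestre's analysis of the greedy algorithm [13]. For $\mu=1$, our extremal system is a shifted (or nested) matroid [1]. Chatziafratis, Roughgarden and Vondrák [3] used extendible systems with two sides to prove lower bounds for local search. Their systems constrain only the number of elements on each side, whereas ours constrains pairs of prefixes.

## 2 Independence systems and merges

This section fixes the basic operations. We write $[n]=\{1,\dots,n\}$, and we use $+$ and $-$ for adding and removing one element. If $\{e\}\in\mathcal F$, the *contraction* $\mathcal F/e$ consists of the sets $S\subseteq E-e$ with $S+e\in\mathcal F$. The *direct sum* of systems on disjoint ground sets consists of the unions of one independent set from each. The following known fact is immediate from the definition (see [9] for contractions).

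▶ **Proposition 1.** *Contractions and direct sums of $\mu$-extendible systems are $\mu$-extendible.*

Let $Tz=(z_2,z_3,\dots)$. If at most $m$ elements are removed from $S$, the profile of the remaining set dominates $T^mw[S]$.

Let $x,y$ be profiles and let $\pi$ be a finite word over $\{\mathsf A,\mathsf B\}$. Consider a letter of $\pi$ that is preceded by $k$ letters $\mathsf A$ and $l$ letters $\mathsf B$. It *reads* $x_{k+\mu l+1}$ if it is an $\mathsf A$, and $y_{l+\mu k+1}$ if it is a $\mathsf B$. The *merge* $\pi(x,y)$ is the profile formed by the values read. With $\sqcup$ denoting insertion into a profile, we have

$$
(\mathsf A\pi)(x,y)=x_1\sqcup\pi(Tx,T^\mu y),\qquad(\mathsf B\pi)(x,y)=y_1\sqcup\pi(T^\mu x,Ty).\tag{1}
$$

Let $M(x,y)$ be the set of all merges of $x$ and $y$. It contains $x$ and $y$. It is finite, because no position is read twice.

## 3 Surrogate ratios for $\mu$-extendible systems

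This section proves our main theorem.

▶ **Theorem 2.** *Let $f,g$ be objectives, let $\alpha\ge1$, and let $\mu\ge1$ be an integer. Then*

$$
\sup\rho_\alpha(E,\mathcal F,w;f,g)=\sup_{x,y}\left\{\frac{f(y)}{f(x)}:\ g(z)\le\alpha g(x)\ \ \forall z\in M(x,y)\right\},\tag{2}
$$

$$
\sup\eta_\alpha(E,\mathcal F,w;f,g)=\sup_{x,y}\ \frac{f(y)}{\max\{f(z):z\in M(x,y),\ \alpha g(z)\ge\max_{z'\in M(x,y)}g(z')\}}.\tag{3}
$$

*The suprema on the left range over all $\mu$-extendible systems with non-negative weights, and those on the right over all pairs of profiles.*

We begin with the construction for the lower bounds. Let $E_n=\{a_1,\dots,a_n,b_1,\dots,b_n\}$. We identify $\{a_i:i\in I\}\cup\{b_j:j\in J\}$ with the pair $(I,J)$. For positive integers $k,l$, put

$$P(k,l)=k+\mu l-1,\qquad Q(k,l)=l+\mu k-1.$$

We call $(k,l)$ a *conflict* of $(I,J)$ if

$$|I\cap[P(k,l)]|\ge k\quad\text{and}\quad|J\cap[Q(k,l)]|\ge l.$$

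Let $\mathcal U_n$ be the family of sets without a conflict. It is closed under taking subsets, it is symmetric in the two sides, and it contains $([n],\emptyset)$ and $(\emptyset,[n])$.

▶ **Lemma 3.** *The system $(E_n,\mathcal U_n)$ is $\mu$-extendible.*

**Proof.** Let $S=(I,J)$ and $S'=(I',J')$ belong to $\mathcal U_n$, and let $e\in S'\setminus S$. By symmetry, assume $e=a_h$. Put $D=J\setminus J'$, and let $D_m$ consist of the $\min\{m,|D|\}$ smallest members of $D$. We try two ways of inserting $e$.

*First attempt.* If $S_1=(I+h,\,J\setminus D_\mu)$ has no conflict, we are done. Otherwise, let $(k,l)$ be a conflict of $S_1$, and write $P=P(k,l)$ and $Q=Q(k,l)$.

We claim that $|D\cap[Q]|\le\mu-1$. If not, $D_\mu$ is a $\mu$-element subset of $[Q]$, and so $|J\cap[Q]|\ge l+\mu$. This requires $Q\ge l+\mu$, that is, $k\ge2$. Moreover,

$$|I\cap[P]|\ge k-1,\qquad P(k-1,l+\mu)\ge P,\qquad Q(k-1,l+\mu)=Q.$$

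Thus $(k-1,l+\mu)$ is a conflict of $S$, which is impossible.

The claim gives $(J\setminus D_\mu)\cap[Q]\subseteq J'$. Since $h\in I'$ and $(k,l)$ is not a conflict of $S'$, the set $I\setminus I'$ meets $[P]$. Hence $d=\min(I\setminus I')$ exists and satisfies $d\le P$.

*Second attempt.* The set $S_2=(I+h-d,\,J\setminus D_{\mu-1})$ also arises from $S+e$ by removing at most $\mu$ elements of $S\setminus S'$. Suppose that it has a conflict $(k',l')$, and write $P'=P(k',l')$ and $Q'=Q(k',l')$.

If $d\le P'$, then $(k',l')$ is a conflict of $S$. Hence $P'<d\le P$, and so $(I+h-d)\cap[P']\subseteq I'$. Since $(k',l')$ is not a conflict of $S'$, the set $J\setminus D_{\mu-1}$ contains a member of $D\cap[Q']$. It follows that $|D\cap[Q']|\ge\mu$, and the claim yields $Q'>Q$.

Put $\delta=k'-k$ and $\varepsilon=l-l'$. The inequalities $Q'>Q$ and $P'<P$ say that $\varepsilon<\mu\delta<\mu^2\varepsilon$. This forces $\varepsilon\ge1$ and $\delta\ge1$. Therefore

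$$P(k'-1,l)=P'+\mu\varepsilon-1\ge P',\qquad Q(k'-1,l)=Q+\mu(\delta-1)\ge Q.$$

We also have $|I\cap[P']|\ge k'-1\ge1$ and $|J\cap[Q]|\ge l$. So $(k'-1,l)$ is a conflict of $S$, a contradiction. Hence $S_2\in\mathcal U_n$. ◀

▶ **Lemma 4.** *Let $x,y$ be profiles with $x_{n+1}=y_{n+1}=0$, and set $w(a_i)=x_i$ and $w(b_j)=y_j$. For every $S\in\mathcal U_n$, some member of $M(x,y)$ dominates $w[S]$.*

**Proof.** Let $S=(I,J)$ with $I=\{i_1<i_2<\cdots\}$ and $J=\{j_1<j_2<\cdots\}$. Set $i_k=\infty$ for $k>|I|$ and $j_l=\infty$ for $l>|J|$. We build a word letter by letter. When it has $k$ letters $\mathsf A$ and $l$ letters $\mathsf B$, we maintain

$$i_{k+1}\ge k+\mu l+1\quad\text{and}\quad j_{l+1}\ge l+\mu k+1.$$

This holds for the empty word. As long as $(k,l)\ne(|I|,|J|)$, one of the following is true:

- (a) $k<|I|$ and $j_{l+1}\ge l+\mu(k+1)+1$;
- (b) $l<|J|$ and $i_{k+1}\ge k+\mu(l+1)+1$.

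Indeed, (a) holds if $l=|J|$, and (b) holds if $k=|I|$. Otherwise, the failure of both would make $(k+1,l+1)$ a conflict of $S$.

In case (a) we append $\mathsf A$, which reads $x_{k+\mu l+1}\ge x_{i_{k+1}}$. The invariant persists by (a) and because $i_{k+2}\ge i_{k+1}+1$. In case (b) we append $\mathsf B$ and argue symmetrically. At the end, each element of $S$ has its own letter, and that letter reads at least the weight of the element. ◀

The upper bounds rest on the next lemma.

▶ **Lemma 5.** *Let $(E,\mathcal F)$ be $\mu$-extendible with weights $w:E\to\mathbb R_+$. Let $X,Y\in\mathcal F$, and let $x\le w[X]$ and $y\le w[Y]$ be profiles. Every member of $M(x,y)$ is dominated by $w[S]$ for some $S\in\mathcal F$.*

**Proof.** We use induction on the length of the word. The empty word is trivial. By symmetry, consider a word $\mathsf A\pi$. If $X=\emptyset$, then $x_1=0$, and by (1) it suffices to apply the induction hypothesis to $\pi$, $Tx$ and $T^\mu y$.

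Otherwise, let $e$ be a heaviest element of $X$. Then $X-e\in\mathcal F/e$, and its profile dominates $Tx$. We also obtain a member of $\mathcal F/e$ by removing at most $\mu$ elements from $Y$: remove $e$ if $e\in Y$, and use extendibility if $e\notin Y$. Its profile dominates $T^\mu y$. By Proposition 1 and induction, some $S'\in\mathcal F/e$ satisfies $w[S']\ge\pi(Tx,T^\mu y)$. By (1), the set $S'+e$ is as required. ◀

**Proof of Theorem 2.** Fix $x,y$ and take the weighted system of Lemma 4, which is $\mu$-extendible by Lemma 3. Its two sides are independent and have profiles $x$ and $y$. By Lemmas 4 and 5, the maximum of $g$ over $\mathcal U_n$ equals its maximum over $M(x,y)$.

If $(x,y)$ satisfies the constraint in (2), the first side is therefore $\alpha$-approximate, and $\rho_\alpha\ge f(y)/f(x)$. For arbitrary $(x,y)$, the profile of every $\alpha$-approximate set is dominated by a merge that is counted in the denominator of (3). So $\eta_\alpha$ is at least the fraction in (3). This proves both lower bounds.

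Now take any weighted $\mu$-extendible system. Let $Y$ maximize $f$, and put $y=w[Y]$.

For (2), let $X$ minimize $f$ over $\mathcal F_\alpha$, and put $x=w[X]$. By Lemma 5, every $z\in M(x,y)$ satisfies $g(z)\le\max_{S\in\mathcal F}g(S)\le\alpha g(x)$. Also $\rho_\alpha=f(y)/f(x)$.

For (3), let $X$ maximize $g$ instead, and put $x=w[X]$. By Lemma 5, the maximum of $g$ over $M(x,y)$ is $g(X)$, and every merge counted in the denominator of (3) is dominated by the profile of a member of $\mathcal F_\alpha$. So $\eta_\alpha$ is at most the fraction in (3). ◀

We call $(x,y)$ *admissible* if $\|z\|_1\le\|x\|_1$ for all $z\in M(x,y)$. Lemmas 3, 4 and 5 give the following characterization.

▶ **Corollary 6.** *A pair $(x,y)$ is admissible if and only if some weighted $\mu$-extendible system has a maximum-weight independent set with profile $x$ and an independent set with profile $y$.*

When the surrogate is the total weight, the supremum of $\rho_1$ is thus

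$$R_\mu(f)=\sup\{f(y)/f(x):(x,y)\text{ is admissible}\}.$$

This quantity also covers every surrogate $\sum_i\gamma(z_i)$, where $\gamma$ is an increasing bijection of $\mathbb R_+$. Replacing $w$ by $\gamma\circ w$ shows that the supremum for such a surrogate is $R_\mu(f\circ\gamma^{-1})$, where $\gamma^{-1}$ acts entrywise. For the $q$-norm, we take $\gamma(t)=t^q$.

## 4 Surrogate ratios for separable objectives

This section gives a dual formula for $R_\mu(f)$ when $f$ is separable.

A *staircase* is a polygonal path in $\mathbb R_+^2$ that starts at the origin and has finitely many pieces. Each piece goes rightward or upward, and the last piece is a ray. Along a staircase $C$, both $u+\mu v$ and $\mu u+v$ increase strictly from $0$ to $\infty$. For $t\ge0$, we can therefore define

- $u_C(t)$ as the first coordinate of the point $(u,v)\in C$ with $u+\mu v=t$;
- $v_C(t)$ as the second coordinate of the point $(u,v)\in C$ with $\mu u+v=t$.

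Both functions are non-decreasing, and their values at $t$ lie in $[0,t]$.

▶ **Theorem 7.** *Let $f(z)=\sum_ih(z_i)$, where $h:\mathbb R_+\to\mathbb R_+$ is non-decreasing and vanishes exactly at $0$. Then*

$$
R_\mu(f)=\sup_W\ \min\Big\{r:\ \sum_C\lambda_Cv_C(t)\ge h(t),\ \ \sum_C\lambda_C\,(t-u_C(t))\le r\,h(t)\ \ \forall t\in W\Big\}.\tag{4}
$$

*Here $W$ ranges over the non-empty finite sets of positive reals, and $\lambda$ over the finitely supported non-negative weightings of staircases.*

The proof uses a second description of the heaviest merge. Put

$$V(x,y)=\max_{z\in M(x,y)}\|z\|_1,\qquad V_C(x,y)=\sum_iu_C(x_i)+\sum_jv_C(y_j).$$

▶ **Lemma 8.** *For all profiles $x,y$, we have $V(x,y)=\max_CV_C(x,y)$. Hence $(x,y)$ is admissible if and only if every staircase $C$ satisfies*

$$\sum_jv_C(y_j)\le\sum_i\big(x_i-u_C(x_i)\big).\tag{5}$$

**Proof.** We use induction on the total number of non-zero entries. The case $x=y=0$ is trivial. By (1),

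$$V(x,y)=\max\{x_1+V(Tx,T^\mu y),\ y_1+V(T^\mu x,Ty)\}.$$

The statement is symmetric under exchanging $x$ with $y$ and reflecting staircases in the diagonal.

We first find $C$ with $V_C(x,y)\ge V(x,y)$. By symmetry, assume $V(x,y)=x_1+V(x',y')$, where $x'=Tx$ and $y'=T^\mu y$. By induction, some staircase $C'$ has $V_{C'}(x',y')=V(x',y')$. Let $(u^*,v^*)$ be the point of $C'$ with $\mu u^*+v^*=y_{\mu+1}$. Let $C$ follow $C'$ up to this point and then go rightward forever.

The functions $v_C$ and $v_{C'}$ agree on the entries of $y'$. Also $u_C\ge u_{C'}$: they agree up to $u^*+\mu v^*$, and beyond it $u_C(t)=t-\mu v^*\ge u_{C'}(t)$. Hence $V_C(x',y')\ge V(x',y')$. Furthermore, $v_C(y_j)=v^*$ for $j\le\mu$, and $u_C(x_1)\ge x_1-\mu v^*$ because $C$ never rises above $v^*$. Thus $V_C(x,y)\ge x_1+V(x',y')=V(x,y)$.

Conversely, let $C$ be any staircase. The two points of $C$ that define $u_C(x_1)$ and $v_C(y_1)$ are comparable coordinatewise. By symmetry, assume that the former, $(u,v)$, is at least the latter. Then $v_C(y_j)\le v$ for all $j$, and so

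$$u_C(x_1)+\sum_{j\le\mu}v_C(y_j)\le u+\mu v=x_1.$$

By induction, $V_C(x,y)\le x_1+V_C(Tx,T^\mu y)\le x_1+V(Tx,T^\mu y)\le V(x,y)$. ◀

**Proof of Theorem 7.** Fix $W$. We show that the minimum in (4) exists and equals the supremum of $f(y)/f(x)$ over the admissible pairs whose non-zero entries lie in $W$.

We first reduce to finitely many staircases. A staircase meets the lines $u+\mu v=t$ and $\mu u+v=t$, for $t\in W$, in points that form a chain in the coordinatewise order. Conversely, every chain in $\mathbb R_+^2$ with one point on each line lies on a staircase. For each ordering of the lines, the chains with that ordering form a polytope, on which the vector $(u_C(t),v_C(t))_{t\in W}$ is a linear function. Choose one staircase for each vertex of each polytope. We obtain a finite family $\mathcal C$ such that the vector of every staircase is a convex combination of the vectors of members of $\mathcal C$.

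Restrict the minimization in (4) to $\mathcal C$. This linear program is feasible, since the vertical ray has $v_C(t)=t$ and $u_C(t)=0$. Its value $r^*$ is positive. By duality, there are $\xi,\zeta\in\mathbb R_+^W$ with

$$\sum_t\xi_th(t)=1,\qquad\sum_t\zeta_th(t)=r^*,\qquad\sum_t\zeta_tv_C(t)\le\sum_t\xi_t(t-u_C(t))$$

for all $C\in\mathcal C$, and hence for all staircases. Let $x$ contain $\lceil N\xi_t\rceil$ copies of each $t\in W$, and let $y$ contain $\lfloor N\zeta_t\rfloor$ copies. By Lemma 8, the pair $(x,y)$ is admissible. Moreover, $f(y)/f(x)\to r^*$ as $N\to\infty$.

On the other hand, let $(\lambda,r)$ be any feasible solution in (4), not necessarily supported on $\mathcal C$. Summing (5) with coefficients $\lambda_C$ gives $f(y)\le rf(x)$ for every admissible pair whose non-zero entries lie in $W$. So both the minimum and the supremum equal $r^*$. ◀

▶ **Example 9.** Consider the saturating utility $h(t)=\min\{t^s,1\}$ with $s>1$. For $0<a<1$, let $C$ go right to $(a/\mu,0)$, up to $(a/\mu,1-a)$, and then right. Inequality (5) becomes

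$$\sum_j\min\{(y_j-a)_+,\,1-a\}\le\sum_i\min\{(x_i-a/\mu)_+,\,\mu(1-a)\}.$$

Integrating over $(0,1)$ against $s(s-1)a^{s-2}\,da$ gives $\sum_jh(y_j)\le\sum_i\min\{\mu^{s-1}x_i^s,\mu\}$. Hence $R_\mu(f)\le\max\{\mu^{s-1},\mu\}$. Equality follows from the stars in the proof of Theorem 10 below, with center weight $1$ or $\mu$.

## 5 Surrogate ratios in explicit form

In this section we evaluate the ratio for two classes of objectives that need not be separable.

A profile $z'$ *majorizes* $z$ if $\|z'\|_1=\|z\|_1$ and $\sum_{i\le k}z'_i\ge\sum_{i\le k}z_i$ for all $k$. An objective $f$ is *Schur-convex* if this implies $f(z')\ge f(z)$, and *Schur-concave* if it implies $f(z')\le f(z)$. Symmetric norms and sums $\sum_ih(z_i)$ with convex $h$ are Schur-convex, and sums with concave $h$ are Schur-concave [11]. Recall that $\sigma(z)$ replaces each entry $z_i$ by $\mu$ copies of $z_i/\mu$.

▶ **Theorem 10.** *For an objective $f$, we have*

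$$
R_\mu(f)=\begin{cases}\sup_{z\ne0}f(z)/f(\sigma(z))&\text{if $f$ is Schur-convex},\\ \sup_{z\ne0}f(\sigma(z))/f(z)&\text{if $f$ is Schur-concave}.\end{cases}
$$

*In both cases, the supremum of the worst surrogate ratio over $\mu$-intersections has the same value.*

For the $p$-norm with the $q$-norm as surrogate, the transformed objective is $f(z)=(\sum_iz_i^{p/q})^{1/p}$, or $z_1^{1/q}$ if $p=\infty$. It satisfies $f(\sigma(z))=\mu^{1/p-1/q}f(z)$. Theorem 10 therefore contains Theorem 6 of [10].

▶ **Theorem 11.** *Let $0<p,q<\infty$, let $f(z)=\max_kk^{1/p}z_k$, and let $g$ be the $q$-norm. The supremum of $\rho_1$ over $\mu$-extendible systems is $(\inf_{0<\theta<1}\Psi(\theta))^{1/q}$, where*

$$\Psi(\theta)=\frac1{1-\theta}\int_{\theta/\mu}^{\theta/\mu+\mu(1-\theta)}t^{-q/p}\,dt.$$

*For $p=q$, it equals $((2+o(1))\ln\mu)^{1/q}$ as $\mu\to\infty$.*

Both theorems use words with a single block of letters $\mathsf B$.

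▶ **Lemma 12.** *If $(x,y)$ is admissible, then for all integers $i\ge0$ and $l\ge1$,*

$$\sum_{j=\mu i+1}^{\mu i+l}y_j\le\sum_{t=i+1}^{i+\mu l}x_t.\tag{6}$$

*Conversely, suppose that $y$ consists of $k$ copies of some $c>0$ and that (6) holds whenever $\mu i+l=k$. Then $(x,y)$ is admissible.*

**Proof.** Inequality (6) is the condition $\|z\|_1\le\|x\|_1$ for the word $\mathsf A^i\mathsf B^l\mathsf A^m$ with $m$ large.

For the converse, take any word. If no $\mathsf B$ reads a non-zero value, the merge has sum at most $\|x\|_1$. Otherwise, cut the word after the last such $\mathsf B$. Suppose the prefix has $i$ letters $\mathsf A$ and $l$ letters $\mathsf B$, so that $\mu i+l\le k$. The merge has sum at most

$$\sum_{t\le i}x_t+lc+\sum_{t>i+\mu l}x_t.$$

By assumption, the average of $x_{i+1},\dots,x_{i+\mu(k-\mu i)}$ is at least $c/\mu$. Since $x$ is non-increasing, so is the average of $x_{i+1},\dots,x_{i+\mu l}$. Hence the displayed sum is at most $\|x\|_1$. ◀

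**Proof of Theorem 10.** For the lower bound, fix $z\ne0$. For each non-zero entry $z_i$, take a star with a center of weight $z_i$ and $\mu$ leaves of weight $z_i/\mu$. The stable sets of this forest form a $\mu$-intersection: the $m$th partition matroid forbids taking a center together with its $m$th leaf. The set of all centers and the set of all leaves both have maximum weight. Their profiles are $z$ and $\sigma(z)$, which gives both lower bounds.

For the upper bound, let $(x,y)$ be admissible with $y\ne0$.

Suppose that $f$ is Schur-convex. By (6) with $i=0$, the $m$th partial sum of $\sigma(y)$ is at most that of $x$ whenever $\mu$ divides $m$. Between consecutive multiples of $\mu$, the former is affine in $m$ and the latter is concave. So the inequality holds for all $m$. Truncating the partial sums of $x$ at $\|y\|_1$ yields a profile $x'\le x$ that majorizes $\sigma(y)$. Hence $f(x)\ge f(x')\ge f(\sigma(y))$, and $f(y)/f(x)\le f(y)/f(\sigma(y))$.

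Suppose that $f$ is Schur-concave. By (6) with $l$ large, $\sum_{j>m}y_j\le\sum_{j>m}\sigma(x)_j$ whenever $\mu$ divides $m$. Between consecutive multiples of $\mu$, the left side is convex in $m$ and the right side is affine. So the inequality holds for all $m$. Increasing $y_1$ by $\|x\|_1-\|y\|_1$ yields a profile $y'\ge y$ that majorizes $\sigma(x)$. Hence $f(y)\le f(y')\le f(\sigma(x))$, and $f(y)/f(x)\le f(\sigma(x))/f(x)$. ◀

**Proof of Theorem 11.** Put $s=q/p$, $F(z)=\max_kk^sz_k$ and $\Psi^*=\inf_{0<\theta<1}\Psi(\theta)>0$. After replacing $w$ by $w^q$, we must show that $R_\mu(F)=\Psi^*$. For $i,l\ge1$ and $K=\mu i+l$, a change of variables gives

$$\int_i^{i+\mu l}t^{-s}\,dt=l\,K^{-s}\,\Psi(\mu i/K).\tag{7}$$

For the lower bound, fix $k$. Let $x_t=t^{-s}$ for $t\le\mu k$ and $x_t=0$ otherwise. Let $y$ consist of $k$ copies of $c=(k+\mu)^{-s}\Psi^*$. If $\mu i+l=k$ with $i\ge0$ and $l\ge1$, then $i+\mu l\le\mu k$. Applying (7) with $i+1$ in place of $i$, we get

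$$\sum_{t=i+1}^{i+\mu l}x_t\ge\int_{i+1}^{i+1+\mu l}t^{-s}\,dt\ge lc.$$

By Lemma 12, the pair $(x,y)$ is admissible. Its ratio $F(y)/F(x)=(k/(k+\mu))^s\Psi^*$ tends to $\Psi^*$ as $k\to\infty$.

For the upper bound, let $(x,y)$ be admissible and scaled so that $F(x)=1$. Fix $k\ge1$ and a rational $\theta\in(0,1)$. Choose $N\ge1$ such that $i=\theta Nk/\mu$ is an integer, and put $l=Nk-\mu i$. Repeat every entry of $x$ and $y$ exactly $N$ times. The resulting pair is admissible, by Corollary 6 applied to a direct sum of $N$ copies. The $t$th entry of the repeated $x$ is at most $(t/N)^{-s}$, and the first $Nk$ entries of the repeated $y$ are at least $y_k$. So (6) and (7) give

$$l\,y_k\le N^s\int_i^{i+\mu l}t^{-s}\,dt=l\,k^{-s}\,\Psi(\theta).$$

Since $\Psi$ is continuous, $F(y)\le\Psi^*$.

Finally, let $p=q$ and $r=(1-\theta)/\theta$. Then $\Psi(\theta)=(1+1/r)\ln(1+\mu^2r)$. This is at least $\ln(1+\mu^2)$, by monotonicity of the logarithm if $r\ge1$ and by its concavity if $r\le1$. The choice $r=\ln\mu$ gives $(2+o(1))\ln\mu$. ◀

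▶ **Remark 13.** Two examples with $\mu=2$ show that the general theory cannot be simplified in the obvious ways.

*The inequalities (6) do not characterize admissibility.* They all hold for $x=(3,3,3)$ and $y=(6,1,1,1)$. However, the word $\mathsf{BAB}$ reads $6+3+1>9$.

*Not every admissible pair occurs in a $2$-intersection.* The pair $x=(3,3,3,3,3)$, $y=(5,5,5)$ is admissible by Lemma 12. Suppose that two matroids have common independent sets $X,Y$ with these profiles, and discard their zero-weight elements. The midpoint of their incidence vectors has coordinate sum $4$ and lies in the independence polytopes of both matroids truncated to rank $4$. By Edmonds' theorem [4], the intersection of two matroid polytopes is the convex hull of the common independent sets. So the midpoint is a convex combination of common independent four-element subsets of $X\cup Y$. These subsets have even weights averaging $15$, so one of them is heavier than $X$.

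## 6 Surrogate ratios for $\mu$-systems

Kawase and Makino [10] also determined the ratios between $p$-norms for $\mu$-systems. Our method extends this to all objectives, with a different set of merges. In this section, $\mu\ge1$ is real.

For profiles $x,y$ and $t\ge1$, put

$$m_t=\max\{x_{\lfloor\mu(t-1)\rfloor+1},\ y_{\lfloor\mu(t-1)\rfloor+1}\}.$$

Let $M'(x,y)$ consist of the profiles obtained by sorting

$$(x_1,\dots,x_k,m_{k+1},m_{k+2},\dots)\quad\text{or}\quad(y_1,\dots,y_k,m_{k+1},m_{k+2},\dots)\qquad(k\ge0).$$

This set is finite and contains $x$ and $y$.

▶ **Theorem 14.** *For all objectives $f,g$ and all reals $\alpha,\mu\ge1$, the suprema of $\rho_\alpha$ and $\eta_\alpha$ over weighted $\mu$-systems are given by (2) and (3) with $M'$ in place of $M$.*

We again start with the extremal system.

▶ **Lemma 15.** *For all profiles $x,y$, there is a weighted $\mu$-system that has independent sets with profiles $x$ and $y$, and in which the profile of every independent set is dominated by a member of $M'(x,y)$.*

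**Proof.** Use the ground set $E_n$ and the weights of Lemma 4, and call $i$ the *index* of $a_i$ and $b_i$. Declare a set independent if it has an ordering $e_1,\dots,e_s$ such that, for some $0\le k\le s$,

- $e_1,\dots,e_k$ lie on the same side, and
- for each $t>k$, the index of $e_t$ exceeds $\mu(t-1)$.

This family is closed under taking subsets and contains both sides. For $t>k$ we have $w(e_t)\le m_t$, which proves the claim about domination.

It remains to check that this is a $\mu$-system. Let $S$ be a maximal independent subset of some $E'\subseteq E_n$. Let $r\in\{0,\dots,|S|\}$ be the largest number such that at least $r$ elements of $S$ have index at most $\mu r$. For $r<t\le|S|$, the $t$th smallest index in $S$, counted with multiplicity, then exceeds $\mu t$. Let $L$ be the set of elements of $E_n$ with index at most $\mu r$. Then $|S\cap L|=r$.

Suppose that some $e\in E'\setminus S$ lies outside $L$. List $S\cap L$ in a valid order, then $e$, and then $S\setminus L$ by non-decreasing index. This ordering shows that $S+e$ is independent, contrary to maximality. Hence $E'\subseteq L\cup S$.

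Now consider an independent subset of $L$ with $s$ elements. If it lies on one side, then $s\le\mu r$. Otherwise, its last element has index greater than $\mu(s-1)$, so $s\le r$. Thus every independent subset of $E'$ has at most $\mu r+(|S|-r)\le\mu|S|$ elements. ◀

The matching statement follows from an augmentation argument similar to the one in Lemma 15 of [10].

▶ **Lemma 16.** *Let $X,Y$ be independent sets of a weighted $\mu$-system. Every member of $M'(w[X],w[Y])$ is dominated by the profile of an independent set.*

**Proof.** By symmetry, consider the sequence $(x_1,\dots,x_k,m_{k+1},\dots)$. Start with the set $S$ of the $\min\{k,|X|\}$ heaviest elements of $X$. We process $t=k+1,k+2,\dots$ as long as $m_t>0$, adding one element at each step. Before step $t$, we have $|S|\le t-1$. One of $X$ and $Y$ has a subset $B$ of $\lfloor\mu(t-1)\rfloor+1>\mu|S|$ elements, each of weight at least $m_t$. Therefore $S$ is not a maximal independent subset of $S\cup B$, and we can add an element of $B\setminus S$ to it. The final set has the required profile. ◀

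**Proof of Theorem 14.** Repeat the proof of Theorem 2, using Lemma 15 in place of Lemmas 3 and 4, and Lemma 16 in place of Lemma 5. ◀
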